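# Minimax Regret for Stochastic Online Bilevel Optimization Below the Cost of Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic online bilevel optimization (OBO), a leader seeks stationary points of an objective defined through a drifting, noisily observed inner problem. Existing analyses charge the leader for the error of tracking the inner solution. We show that this charge can be avoided. We determine the minimax local regret, without window smoothing and up to logarithms, from the function variation $V$ and the squared inner path length $H$ alone. In fixed outer dimension it is $T^{1/3}V^{2/3}+T^{1-\kappa}H^{\kappa}$. For smoothness of order $p$ in the inner variable, $\kappa=\min\{p/3,1/2\}$ with a bounded number of samples per round, and $\kappa=\min\{p/3,1\}$ with logarithmically many. In unrestricted dimension the first term becomes $\sqrt{TV}$. Tracking the inner solution costs $T^{2/3}H^{1/3}$ for every $p$, so the leader can do polynomially better than any follower. Our algorithm knows neither $V$ nor $H$, and it can be run on function values.

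## 1 Introduction

Bilevel optimization models a leader whose loss depends on the best response of a follower. Hyperparameter tuning is the standard example: the follower fits a model, and the leader is judged on validation data. In OBO [2, 3] both objectives change over $T$ rounds. The leader picks $x_t\in\mathcal X$ and is evaluated on

$$F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x):=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y).\tag{OBO}$$

Change is usually measured by the variation $V_T$ of $F_t$ and the squared path length $H_{2,T}$ of $y_t^*$.

Nazari, Hou, Tarzanagh, Shen and Michailidis [1] asked for stochastic guarantees on $F_t$ itself, rather than on a moving average. For a momentum method with one sample per round they state the bound $T^{1/3}(1+V_T)+T^{2/3}\Psi_T$. Here $\Psi_T$ adds gradient, Hessian and Jacobian variations to $H_{2,T}$. Jia, Wang and Chen [5] then showed that the optimal regret with exact oracles is $1+V_T$. With noise, Jia and Chen [6] obtain $T^{2/3}+V_T+H_{2,T}$ from about $T^{2/3}$ samples per round. These works leave open what each kind of change costs when data arrive a few samples at a time.

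| Method | Order $p$ | Samples per round | Local regret | Tight |
|---|---|---|---|---|
| SOGD [1] | 1 | 1 | $T^{1/3}V+T^{2/3}\Psi_T$ | see Remark 4.3 |
| SF²OBO [6] | 1 | $\tilde O(T^{2/3})$ | $T^{2/3}+V+H$ | – |
| **This work** | 1 | 1 | $T^{1/3}V^{2/3}+T^{2/3}H^{1/3}$ | ✓ |
| **This work** | $\ge2$ | 1 | $T^{1/3}V^{2/3}+\sqrt{TH}$ | ✓ |
| **This work** | 2 | $O(\log T)$ | $T^{1/3}(V+H)^{2/3}$ | ✓ |
| **This work** | $\ge3$ | $O(\log T)$ | $T^{1/3}V^{2/3}+H$ | ✓ |

*Table 1: Stochastic regret without window smoothing, up to logarithms, in fixed outer dimension, with $V=1+V_T$ and $H=H_{2,T}$. In unrestricted dimension, replace $T^{1/3}V^{2/3}$ by $\sqrt{TV}$. The method of [6] uses only gradients and does not require smooth samples.*

**Our Contributions.**

- **Regret below the tracking error.** Every estimator of $y_t^*$ has worst-case cumulative squared error $\tilde\Omega(T^{2/3}H^{1/3})$. We construct a hypergradient estimator whose bias is the $p$th power of the tracking error, even when the inner Hessians change arbitrarily between rounds. If $V=O(1)$ and $H=T^{1/3}$, tracking costs $T^{7/9}$. The last row of Table 1 gives regret $T^{1/3}$.
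- **Variance reduction from function variation alone.** A multiscale search direction attains $T^{1/3}V^{2/3}$ with no assumption on gradient variation (Theorem 2.3). This improves on $\sqrt{TV}$ for single-level problems too, and it holds with function-value feedback (Theorem 3.1).
- **Matching lower bounds.** Each term is necessary, even for learners that see whole sample functions (Theorem 4.1). The terms in $H$ remain when $F_t$ never changes. One consequence is that no algorithm satisfies the first-order bound stated in [1].

## 2 Stochastic OBO with Derivative Oracles

**Notation.** Norms are Euclidean or operator norms. The set $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex, $\mathcal X^+$ is its closed unit neighborhood, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X^+$. We write $\Pi$ for projection and $D_y^i$ for the $i$th derivative in $y$, and we take $T\ge3$. Constants $C$ depend only on the parameters $(p,\mu,\ell,R,M)$ below. The symbols $\lesssim$ and $\tilde O$ also hide powers of $\log T$. They never hide a dimension.

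**Stochastic OBO Setting.** The functions $f_t=\mathbb Ef_t(\cdot;\xi)$ and $g_t=\mathbb Eg_t(\cdot;\zeta)$ on $\mathcal X^+\times\mathbb R^{d_2}$ are fixed in advance. After playing $x_t$, the learner receives $b$ samples of each. All samples are independent, and a sample may be kept and queried at several points. As in [1], for step sizes $\gamma_t\in(0,1]$ the bilevel local regret is

$$\text{BL-Reg}_T:=\sum_{t=1}^T\mathbb E\,\Big\|\frac{x_t-\Pi_{\mathcal X}[x_t-\gamma_t\nabla F_t(x_t)]}{\gamma_t}\Big\|^2 .$$

All our bounds hold for every choice of $(\gamma_t)$. The regularities are

$$V_T:=\sum_{t=2}^T\|F_t-F_{t-1}\|_\infty,\qquad H_{q,T}:=\sum_{t=2}^T\|y_t^*-y_{t-1}^*\|_\infty^q .$$

**Assumption 2.1.** For all $t$ and $x\in\mathcal X^+$, the function $g_t(x,\cdot)$ is $\mu$-strongly convex and $|F_t(x)|\le M$. Every sample $g_t(x,\cdot;\zeta)$ is convex and satisfies $\|\nabla_yg_t(x,0;\zeta)\|\le\mu R$.

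Hence $y_t^*(x)\in\mathcal Y:=\{\|y\|\le R\}$. For an inner sample, write $G=\nabla_yg$, $A=\nabla^2_{yy}g$ and $B=\nabla^2_{xy}g\in\mathbb R^{d_1\times d_2}$.

**Assumption 2.2 (order $p\ge1$).** For every sample, every $\phi\in\{\nabla f,A,B\}$ and $0\le i\le p-1$, the map $D_y^i\phi$ is bounded by $\ell$ and is $\ell$-Lipschitz on $\mathcal X^+\times\{\|y\|\le R+1\}$.

For $p=1$ this is the sample smoothness used in [1], with nothing required of $\nabla_xg$. Larger $p$ adds derivatives in $y$ only. Tuning the ridge penalties of least-squares or logistic regression over a compact set, with bounded data, satisfies both assumptions for every $p$.

Our setting is more restrictive than that of [1] in two other ways. The last sentence of Assumption 2.1 is additional, and the suprema run over $\mathcal X^+$. The latter is no change when $\mathcal X=\mathbb R^{d_1}$.

An *oracle call* returns one vector: $G$, or a derivative from Assumption 2.2 applied to given directions. No matrix is formed.

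**A debiased hypergradient.** Let $y$ be a rough estimate of $y_t^*(x)$, which we call a *pilot*. We do not try to improve it. Instead we generate independent vectors $U=(U_1,\dots,U_{p-1})$ that are noisy but have *mean* very close to $y_t^*(x)-y$. By multilinearity,

$$\mathcal T_U\phi:=\sum_{i=0}^{p-1}\frac1{i!}D_y^i\phi(x,y)[U_1,\dots,U_i]$$

then simulates, in expectation, an oracle call at the unknown point $y_t^*(x)$. Put $\beta=1/\ell$ and $K=\lceil(\ell/\mu)\log T\rceil$.

> **Algorithm 1: the estimator $\hat h(x,y)$.** All derivatives are taken at $(x,y)$. Each step of each loop uses a new inner sample.
>
> $\mathrm{Shift}(0)$ returns $0$. For $r\ge1$, $\mathrm{Shift}(r)$ obtains $U_1,\dots,U_{p-1}$ from separate calls of $\mathrm{Shift}(r-1)$. Starting from $z=0$, it performs $K$ steps
> $$z\leftarrow z-\beta\Big(G+Az+\sum_{i=2}^{p-1}\tfrac1{i!}D_y^iG[U_1,\dots,U_i]\Big)$$
> and returns $z$. To *draw $U$* is to make $p-1$ separate calls of $\mathrm{Shift}(p-1)$.
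>
> **S1.** Draw $U$. With one outer sample, set $h=\mathcal T_U\nabla_xf$ and $v=\mathcal T_U\nabla_yf$.
>
> **S2.** Perform $p$ sweeps. In each sweep draw a new $U$, set $\tilde v=v$, and perform $K$ steps
> $$h\leftarrow h-\beta(\mathcal T_UB)\tilde v,\qquad v\leftarrow v-\beta(\mathcal T_UA)\tilde v,\qquad \tilde v\leftarrow\tilde v-\beta A\tilde v .$$
>
> **S3.** Return $h$.

Algorithm 1 uses a fixed number $m=O(\log T)$ of inner samples. We group the rounds into $N$ *blocks*. A block is one round if $b\ge m$, and $m$ consecutive rounds otherwise. Let $t_j$ be the first round of block $j$, and let $F_{(j)}=F_{t_j}$. We write $\hat h_j$ for Algorithm 1 run on one outer sample of round $t_j$ and on $m$ inner samples of the block, taken in a fixed order.

**Pilots.** For a power of two $n\le j$, set $j_n=n(\lfloor j/n\rfloor-1)$. The *window* $\{k:j_n<k<j\}$ contains between $n-1$ and $2n-2$ blocks, and it grows with $n$. Define $Y_{j,n}(x)$ by starting at $y=0$ and taking one step

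$$y\leftarrow\Pi_{\mathcal Y}[y-\beta_nG(x,y)],\qquad\beta_n=\min\{1/\ell,\ 2\log T/(\mu n)\},$$

for each $k$ in the window, with the first inner sample of round $t_k$.

**A multiscale search direction.** If $F_t$ changes by $\nu$ in the supremum norm, its gradient can change by $\sqrt\nu$. The gradient averaged over a ball of radius $w$ changes by at most $\sqrt{d_1}\,\nu/w$. Meanwhile, the difference between the averages at radii $w$ and $2w$ can be sampled with noise of order $w$. Thus coarse scales drift slowly and fine scales have little noise. We forecast each scale separately and add the forecasts.

Let $w_i=2^{-i-1}$ for $0\le i\le I:=\lceil\log_2T\rceil$. The algorithm has two modes.

- In the *basic* mode, $\vartheta=1$ and $u_j=0$.
- In the *smoothed* mode, $\vartheta=1/2$ and the $u_j$ are independent and uniform in the unit ball of $\mathbb R^{d_1}$.

We call the smoothed mode with $p=1$ the *long-memory case*. Put $\bar d=d_1$ in that case and $\bar d=1$ otherwise, and let $\theta_n=C_1(\bar d\log^3T/n)^{1/2}$. The constant $C_1$ and the polylogarithmic quantities $\Lambda$ and $1/c$ are fixed in Appendix C. None of them depends on $V_T$ or $H_{2,T}$.

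> **Algorithm 2: Debiased Multiscale Online Gradient Descent (DMOGD).** Choose $X_1\in\mathcal X$. Set all anchors $a_i=X_1$, and set $S_0=\Lambda^2$. For $j=1,\dots,N$, play $X_j$ throughout block $j$ and do the following.
>
> **S1.** For each $i$ with $\|X_j-a_i\|>w_i$, reset $a_i=X_j$. Set $q_i=a_i+w_iu_j$ for all $i$. The *probes* of level $i$ are $q_i$ and $q_{i-1}$. A *phase* of level $i$ is a maximal run of blocks with the same $(a_i,a_{i-1})$. Objects with index $-1$ are omitted throughout.
>
> **S2.** For each level $i$, call a power of two $n\le\min\{j,T^{2/(3p)}\}$ *admissible* if its window lies in the current phase. The phase condition is dropped in the long-memory case. Let $\hat n$ be the largest admissible value such that $\|Y_{j,\hat n}-Y_{j,n}\|\le2\theta_n$ at both probes, for all admissible $n\le\hat n$. Compute
> $$Z_{i,j}=\hat h_j\big(q_i,Y_{j,\hat n}(q_i)\big)-\hat h_j\big(q_{i-1},Y_{j,\hat n}(q_{i-1})\big).$$
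>
> **S3.** Let $\hat Z_{i,j}$ be the forecast of Lemma B.2, with radius $\Lambda w_i$, from $Z_{i,1},\dots,Z_{i,j-1}$. Set $\mathbf d_j=\sum_i\hat Z_{i,j}$ and
> $$\alpha_j=c\,(S_{j-1}/T)^{\vartheta},\quad X_{j+1}=\Pi_{\mathcal X}[X_j-\alpha_j\mathbf d_j],\quad r_j=\frac{X_j-X_{j+1}}{\alpha_j},\quad S_j=S_{j-1}+\|r_j\|^2 .$$
>
> Any leftover rounds use $X_{N+1}$.

The step size increases with the observed gradients. This is how the method adapts to $V_T$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and put $V=1+V_T$ and $H=H_{2,T}$. Let $\kappa=\min\{p/3,1/2\}$ if $1\le b<m$, and $\kappa=\min\{p/3,1\}$ if $b\ge m$.*

*(i) In the basic mode, Algorithm 2 makes $O(\log^2T)$ oracle calls per round, keeps only the samples of the current block, and satisfies*
$$\text{BL-Reg}_T\le\tilde O\big(\sqrt{TV}+T^{1-\kappa}H^\kappa\big).$$

*(ii) In the smoothed mode, it makes $\tilde O(T^{2/(3p)})$ oracle calls per round and satisfies*
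$$\text{BL-Reg}_T\le\bar d\cdot\tilde O\Big(\min\big\{(d_1T)^{1/3}V^{2/3},\sqrt{TV}\big\}+T^{1-\kappa}H^\kappa\Big),$$
*where $\bar d=1$ for $p\ge2$ and $\bar d=d_1$ for $p=1$.*

**Remark 2.4 (Range of sublinear regret).** One sample per round gives sublinear regret whenever $V_T,H_{2,T}\le T^{1-\eta}$ for some $\eta>0$. The bound in [1] is sublinear only if $V_T=o(T^{2/3})$ and $\Psi_T=o(T^{1/3})$.

**Remark 2.5 (Single-level problems).** If the samples of $f_t$ do not depend on $y$, then $\hat h$ is a sample gradient and no pilots are needed. The smoothed mode has regret $\tilde O((d_1T)^{1/3}V^{2/3})$ with $O(\log T)$ gradient evaluations per round. Earlier stochastic guarantees in terms of function variation scale as $\sqrt{TV}$ [8, 9].

## 3 Stochastic OBO with Zeroth-Order Oracles

Suppose now that a sample can only be evaluated, not differentiated. As in [1], the same sample may be evaluated at several points.

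**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, each oracle call in Algorithm 2 can be replaced by $O(d_1+d_2)$ function values, and Theorem 2.3 remains valid.*

**Remark 3.2 (Samples and evaluations).** For $p\ge2$, the basic mode has dimension-free regret $\tilde O(\sqrt{T(V+H)})$. It uses one sample and $\tilde O(d_1+d_2)$ values per round. In fixed dimension, the zeroth-order method of [1] draws order $T^{2/3}$ new samples per round.

## 4 Lower Bounds and Minimax Regret

In this section the learner may be randomized, sees each sample function in full, and has unlimited computation.

**Theorem 4.1.** *For each $p\ge1$ there are constants $\mu,\ell,R,M$ with the following property. Let $1\le V\le T$, $0<H\le T$ and $b\ge1$, and let $\mathcal X$ be the unit ball. In each case below, every learner suffers the stated regret on some instance satisfying Assumptions 2.1 and 2.2.*

*(a) With $d_1=1$, $V_T\le V$ and $H_{2,T}=0$: $\ \Omega(T^{1/3}V^{2/3}/b)$.*

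*(b) With $d_1$ polynomial in $bT$, $V_T\le V$ and $H_{2,T}=0$: $\ \Omega(\sqrt{TV}/b)$.*

*(c) With $d_1=1$, $d_2=3$, $V_T=0$ and $H_{2,T}\le H$, where $H\ge1$ if $p>3$:*
$$\Omega\big(T(H/T)^{\min\{p/3,1\}}/(b\log^2T)^p\big).$$

*(d) With $d_1=1$, $d_2=b+2$, $V_T=0$ and $H_{2,T}\le H$: $\ e^{-O(b)}\sqrt{TH}$.*

*Moreover, for every $p$, any estimates $\hat y_t$ satisfy $\sum_t\mathbb E\|\hat y_t-y_t^*(x_t)\|^2=\Omega(T^{2/3}H^{1/3}/(b\log^2T))$ on some instance with $V_T=0$ and $H_{2,T}\le H$.*

Theorems 2.3 and 4.1 together give the main result.

**Corollary 4.2 (Minimax regret).** *Consider the instances with these constants, $V_T\le V$, $H_{2,T}\le H$ and arbitrary $d_2$. Let $\kappa=\min\{p/3,1/2\}$ if $b$ is a constant, and $\kappa=\min\{p/3,1\}$ if $m\le b\le\operatorname{polylog}T$. Up to logarithms, the minimax regret is of order*

$$T^{1/3}V^{2/3}+T^{1-\kappa}H^\kappa\ \ \text{for fixed }d_1,\qquad\quad\sqrt{TV}+T^{1-\kappa}H^\kappa\ \ \text{for unrestricted }d_1 .$$

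By (d), a batch of size $o(\log T)$ cannot improve polynomially on $\sqrt{TH}$. So the threshold $m$ has the right order. By (c), the term in $H$ cannot be removed, although it can be with exact oracles [5].

**Remark 4.3 (The bound stated in [1]).** Take instance (c) with $p=b=1$ and $H=T^{-1/3}$. It satisfies the assumptions of [1]. Its outer function is fixed and its inner Hessian is the identity, so $V_T=0$ and $\Psi_T=2H_{2,T}\le2T^{-1/3}$. The first-order theorem of [1] would give regret $O(T^{1/3})$, but every learner suffers $\tilde\Omega(T^{5/9})$.

The gap lies in the recursion for the momentum error. There the cross term between the old error and the new increment is dropped, although under drift the increment has nonzero mean. One more derivative in $y$ restores the rate. Since $\sqrt{TH}\le T^{1/3}+T^{2/3}H$, Theorem 2.3(ii) attains it up to logarithms for $p\ge2$ and fixed $d_1$, with $H_{2,T}$ in place of $\Psi_T$.

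## 5 Conclusion

The leader's function variation and the follower's path length determine the minimax local regret of stochastic OBO. Dimension sets the price of the first. Smoothness and batch size set the price of the second, which can be far below the cost of tracking.

We show that some polynomial factor in $d_1$ is needed for the $T^{1/3}$ rate, but we do not determine its exponent. The smoothed mode replays stored samples, and our constants grow quickly with $p$. The results are theoretical and have not been tested in experiments.

## Appendix A. Related Work

**OBO.** The first guarantees concern window-averaged objectives [2, 3, 4]. The closest works are [1, 5, 6], which remove the window. Each controls the hypergradient error by a term linear in the inner error. The lower bounds of [5] are for exact oracles.

**Single-Level Regret Minimization.** Variation budgets come from [7]. Local regret is studied under function variation in [8, 9] and under gradient variation in [10]. The rate $T^{1/3}V^{2/3}$ is known for forecasting sequences of bounded variation [11], and Theorem 4.1(a) is the standard lower bound for that problem. Our use of a strongly adaptive forecaster [13] follows [12].

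**Variance Reduction.** Telescoping over nested reference points is due to [14], and reference points refreshed at geometric distances appear in [15]. We attach to each reference point a ball average [16] of matching radius. This is what lets function variation control gradient drift.

**Debiasing.** A drifting inner solution is an incidental parameter in the sense of [18]. Higher-order orthogonality and Taylor expansions with independent factors are established statistical tools [19, 20, 21]. In offline bilevel problems, [22] removes first-order hypergradient bias in conditional-moment models, and [23] exploits higher smoothness in $y$ through finite differences. For $p=1$, Algorithm 1 is a Neumann estimator as in [24]. The added difficulty here is that successive samples come from different inner problems, which are close only in their solution maps. We select pilots by Lepski's method [17], and two of our lower bounds use moment matching as in [25].

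## Appendix B. Additional Preliminaries

A bar on $G$, $A$, $B$ or $\phi$ denotes the mean over the sample, and $J_t=Dy_t^*$. The implicit function theorem gives, at $(x,y_t^*(x))$,

$$\bar B_t+J_t^\top\bar A_t=0,\qquad\nabla F_t=\nabla_xf_t+J_t^\top\nabla_yf_t.\tag{1}$$

Since $\bar A_t\succeq\mu I$, there is a constant $L\ge1$ such that $J_t$ and $\nabla F_t$ are bounded by $L$ and are $L$-Lipschitz.

**Lemma B.1.** *(a) If $\operatorname{dist}(x,\mathcal X)\le1/2$, then*
$$\|\nabla F_s(x)-\nabla F_t(x)\|^2\le C\|F_s-F_t\|_\infty,\qquad\|J_s(x)-J_t(x)\|^2\le C\|y_s^*-y_t^*\|_\infty .$$
*(b) If $a\in\mathcal X$, $0<w\le1/2$ and $u$ is uniform in the unit ball, then*
$$\|\mathbb E\nabla(F_s-F_t)(a+wu)\|\le\sqrt{d_1}\,\|F_s-F_t\|_\infty/w.$$

*Proof.* (a) Let $\Phi$ be $F_s-F_t$ or $y_s^*-y_t^*$. Taylor's formula gives $\|D\Phi(x)\|\le2\|\Phi\|_\infty/r+Lr$ for $0<r\le1/2$. Since $\|\Phi\|_\infty\le C$, we may take $r$ proportional to $\|\Phi\|_\infty^{1/2}$.

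(b) Let $\Phi=F_s-F_t$. By the divergence theorem, the mean equals $(d_1/w)\mathbb E[\Phi(a+w\sigma)\sigma]$ with $\sigma$ uniform on the sphere. For a unit vector $e$ we have $\mathbb E|\langle\sigma,e\rangle|\le d_1^{-1/2}$. ∎

The next lemma is the adaptive regret bound of Hazan and Seshadhri [13]. We apply it to the squared loss on a ball of radius $\varrho$, which is $1/(8\varrho^2)$-exp-concave, with running means as base learners.

**Lemma B.2 ([13]).** *There is a deterministic online forecaster with the following property, in any dimension. For any $Z_1,\dots,Z_N$ in the ball of radius $\varrho$, with $N\le T$, its forecasts $\hat Z_j$ lie in that ball. For every interval $\mathcal J$ and every $z$ in the ball,*
$$\sum_{j\in\mathcal J}\big(\|\hat Z_j-Z_j\|^2-\|z-Z_j\|^2\big)\le C\varrho^2\log^2T .$$

## Appendix C. Proof of Regret Bounds for DMOGD

**Proof Roadmap.** Lemma C.1 bounds the bias of Algorithm 1, and Lemma C.2 shows that its output is Lipschitz. Lemmas C.3 and C.4 control the pilots. Lemma C.5 bounds the error of the search direction in terms of the leader's movement. A descent argument then absorbs that movement.

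### C.1 Bounds on the Hypergradient Estimator

**Lemma C.1.** *Fix $x$ with $\operatorname{dist}(x,\mathcal X)\le1/2$ and $y\in\mathcal Y$. Run Algorithm 1 with an outer sample from round $t$ and inner samples from rounds $s$ with $\|y_s^*-y_t^*\|_\infty\le\omega\le2R$. Then*
$$\|\mathbb E\hat h(x,y)-\nabla F_t(x)\|\le C\big(\|y-y_t^*(x)\|^p+\sqrt\omega+1/T\big).$$

*Proof.* Put $e=y_t^*(x)-y$, $\varepsilon=\|e\|$ and $\eta=\omega+1/T$. Both $\varepsilon$ and $\eta$ are at most $C$.

Suppose that $U_1,\dots,U_{p-1}$ and a sample are independent, and that $\|\mathbb EU_i-e\|\le\rho\le C$. By multilinearity, $\mathbb E\mathcal T_U\phi=\mathcal T_{\mathbb EU}\bar\phi$. For $\phi\in\{\nabla f,A,B\}$, Taylor's formula then gives

$$\|\mathbb E\mathcal T_U\phi-\bar\phi(x,y+e)\|\le C(\varepsilon^p+\rho),\qquad\|\mathbb E\mathcal T_U\phi-\bar\phi(x,y)\|\le C(\varepsilon+\rho).\tag{2}$$

*Step 1: the shifts.* We claim that

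$$\|\mathbb E\,\mathrm{Shift}(r)-e\|\le C(\varepsilon^{r+1}+\eta),\qquad0\le r\le p-1.\tag{3}$$

This is clear for $r=0$. Let $r\ge1$, so that the $U_i$ have mean error at most $\rho=C(\varepsilon^r+\eta)$. Each new sample is independent of $z$ and $U$. Therefore one step maps $\mathbb Ez-e$ to $(I-\beta\bar A)(\mathbb Ez-e)-\beta\tau$, where

$$\tau=\bar G+\bar Ae+\sum_{i=2}^{p-1}\tfrac1{i!}D_y^i\bar G[\mathbb EU_1,\dots,\mathbb EU_i].$$

Every term of the sum has at least two factors $\mathbb EU_i$. Replacing them all by $e$ thus changes $\tau$ by at most $C\rho(\varepsilon+\rho)\le C(\varepsilon^{r+1}+\eta)$. The result is within $C\varepsilon^p$ of $\bar G(x,y_t^*(x))$, whose norm is at most $\ell\omega$. Hence $\|\tau\|\le C(\varepsilon^{r+1}+\eta)$. Since $\|I-\beta\bar A\|\le1-\beta\mu$ and $(1-\beta\mu)^K\le1/T$, unrolling the recursion proves (3).

From now on, (2) applies to every drawn $U$ with $\rho=C(\varepsilon^p+\eta)$.

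*Step 2: a nearly conserved quantity.* Let $\Xi=\mathbb Eh+J_t(x)^\top\mathbb Ev$. After S1, equations (1) and (2) give $\|\Xi-\nabla F_t(x)\|\le C(\varepsilon^p+\eta)$ and $\|\mathbb Ev\|\le C$.

Consider a sweep that starts from $v=v_0$. The update of $\tilde v$ does not use the $U$ of this sweep. So the current $\tilde v$, this $U$ and the new sample are independent. After $k$ steps we have $\|\mathbb E\tilde v\|\le(1-\beta\mu)^k\|\mathbb Ev_0\|$. A step with a sample from round $s$ changes $\Xi$ by

$$-\beta\big(\mathbb E\mathcal T_UB+J_t^\top\mathbb E\mathcal T_UA\big)\,\mathbb E\tilde v .$$

By (2), and by (1) for round $s$, the matrix in parentheses equals

$$(J_t-J_s)^\top\bar A_s(x,y_s^*(x))+O(\varepsilon^p+\eta).$$

Lemma B.1(a) bounds its norm by $C(\varepsilon^p+\sqrt\omega+1/T)$. The whole sweep changes $\Xi$ by at most this amount times $\|\mathbb Ev_0\|/\mu$.

*Step 3: the residual.* Each step changes $v-\tilde v$ by $-\beta(\mathcal T_UA-A)\tilde v$. By the second bound in (2), at the end of the sweep

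$$\|\mathbb Ev\|\le\big(1/T+C(\varepsilon+\eta)/\mu\big)\|\mathbb Ev_0\|\le C(\varepsilon+\eta)\|\mathbb Ev_0\| .$$

Thus $\|\mathbb Ev_0\|\le C$ in each of the $p$ sweeps, and at the end $\|\mathbb Ev\|\le C(\varepsilon^p+\eta)$. The lemma follows from $\mathbb Eh=\Xi-J_t^\top\mathbb Ev$. ∎

**Lemma C.2.** *For all sample values, $\hat h$ is bounded by $\tilde O(1)$ and is $\tilde O(1)$-Lipschitz on $\mathcal X^+\times\mathcal Y$. Each $Y_{j,n}$ is $4K$-Lipschitz.*

*Proof.* Call a function of $(x,y)$ *tame* if its supremum and its Lipschitz constant are $\tilde O(1)$. The sample derivatives used in Algorithm 1 are tame. So are sums of $K$ tame functions and multilinear products of $O(p)$ tame functions.

Sample convexity gives $\|I-\beta A\|\le1$. Hence a recursion $z_k=(I-\beta A_k)z_{k-1}+\tau_k$ satisfies

$$\sup\|z_k\|\le\sup\|z_{k-1}\|+\sup\|\tau_k\|,\qquad\operatorname{Lip}z_k\le\operatorname{Lip}z_{k-1}+\sup\|z_{k-1}\|+\operatorname{Lip}\tau_k .$$

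So $K$ such steps preserve tameness. Algorithm 1 composes these operations to depth $O(p)$, which proves the first claim.

A pilot step is nonexpansive in $y$ and $\beta_n\ell$-Lipschitz in $x$. There are at most $2n$ steps, and $2n\beta_n\ell\le4K$. ∎

After S1 of Algorithm 2 we have $\|a_i-X_j\|\le w_i$, so $\|q_i-q_{i-1}\|\le4w_i$. Both probes of a level use the same $\hat n$. We can therefore fix $\Lambda=\tilde O(1)$ with $\Lambda\ge4L$ such that

$$\|Z_{i,j}\|\le\Lambda w_i\quad\text{for all }i,j.\tag{4}$$

It follows that $\|r_j\|\le\|\mathbf d_j\|\le\Lambda$, that $S_j\le2S_{j-1}$, and that $S_{j-1}\le T\Lambda^2$. We require $c\le1/(2L\Lambda^3)$. Then $\alpha_j\le1/(2L)$, and each step has length at most one. In particular, the leader's path length $P:=\sum_j\|X_{j+1}-X_j\|$ is at most $T$.

### C.2 Bounds on the Inner Decision Variable

Let $\delta_k=\|y_{t_k}^*-y_{t_{k-1}}^*\|_\infty$ and $\Omega_{j,n}=\sum_{k=j_n+2}^j\delta_k$. Let $n_j^*$ be the largest power of two $n\le j$ with $\Omega_{j,n}^2\le1/n$. It is deterministic, and all smaller powers of two satisfy the same inequality.

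Let $s_{i,j}\ge1$ be the position of block $j$ within its phase of level $i$. In the long-memory case put $s_{i,j}=j$. Let $\varepsilon_{i,j}$ be the maximum of $\|Y_{j,\hat n}(q)-y_{t_j}^*(q)\|$ over the probes $q$ of level $i$.

**Lemma C.3.** *If $C_1$ is large enough, then for each $i,j$, with probability at least $1-1/T$,*
$$\varepsilon_{i,j}^{2p}\lesssim\bar d\,\big((n_j^*)^{-p}+s_{i,j}^{-p}+T^{-2/3}\big).$$

*Proof.* Fix a point $x$ and a power of two $n\le n_j^*$, and let $y^\circ=y_{t_j}^*(x)$. In every round used by the window, $\|\bar G(x,y^\circ)\|\le\ell\,\Omega_{j,n}$. Hence, for $y\in\mathcal Y$,

$$\|y-\beta_n\bar G(x,y)-y^\circ\|\le(1-\beta_n\mu)\|y-y^\circ\|+\beta_n\ell\,\Omega_{j,n}.$$

Sample gradients are bounded on $\mathcal Y$. So the mean squared error after $k$ steps obeys

$$e_{k+1}\le(1-\beta_n\mu)e_k+C\beta_n\Omega_{j,n}^2+C\beta_n^2 .$$

If $\beta_n<1/\ell$, there are at least $n/2$ steps, and the final mean squared error is at most $C\log T/n$. Otherwise $n\le C\log T$ and the same bound is trivial.

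Replacing one sample moves the output by at most $C\beta_n$, because the later steps are nonexpansive. McDiarmid's inequality now gives, for $\lambda\ge1$,

$$\Pr\big(\|Y_{j,n}(x)-y_{t_j}^*(x)\|>C\log T\sqrt{\lambda/n}\big)\le e^{-\lambda}.\tag{5}$$

The probes are random, so (5) must be applied with care.

- Outside the long-memory case, admissibility of $n$ means that the level's anchors at block $j$ equal those at block $j_n+1$. Those earlier anchors and $u_j$ are independent of the samples in the window. We apply (5) at the probes built from them.
- In the long-memory case, all probes lie within distance $T+1$ of $X_1$. We apply (5) on a $1/T$-net of this part of $\mathcal X^+$, which has at most $(CT^2)^{d_1}$ points. Lemma C.2 and $\|J_t\|\le L$ extend the bound to all points.

Take $\lambda=C\bar d\log T$ and a union bound. With probability at least $1-1/T$, every admissible $n\le n_j^*$ has error at most $\theta_n/2$ at both probes.

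On this event, let $n^\circ$ be the largest admissible $n\le n_j^*$. It passes the test in S2, so $\hat n\ge n^\circ$ and $\varepsilon_{i,j}\le3\theta_{n^\circ}$. A window lies in the current phase whenever $2n-1\le s_{i,j}$. Therefore $n^\circ\ge\frac14\min\{n_j^*,s_{i,j},T^{2/(3p)}\}$. Finally, $\bar d^{\,p}=\bar d$. ∎

**Lemma C.4.** *With $\kappa_p=\min\{p/3,1\}$, we have $\sum_j(n_j^*)^{-p}\lesssim1+T^{1-\kappa_p}H^{\kappa_p}$.*

*Proof.* If $n_j^*=n$, then either $j<2n$ or $\Omega_{j,2n}^2>1/(2n)$. In the second case, Cauchy–Schwarz gives $\sum_{j-4n<k\le j}\delta_k^2>1/(8n^2)$. Also $\sum_k\delta_k^2\le mH$. The number of blocks with $n_j^*=n$ is therefore at most

$$2n+\min\{T,32n^3mH\}\le2n+T^{1-\kappa_p}(32n^3mH)^{\kappa_p}.$$

Multiply by $n^{-p}$, use $3\kappa_p\le p$, and sum over the $O(\log T)$ values of $n$. ∎

### C.3 Bounds on the Gradient Estimation Error of the Outer Objective

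Let $\mathcal E=\sum_j\|\mathbf d_j-\nabla F_{(j)}(X_j)\|^2$. Define

$$\begin{aligned}\text{basic mode:}&\quad\mathcal V=\sqrt{TV},&\mathcal M&=T^{1/3}P^{2/3};\\ \text{smoothed mode:}&\quad\mathcal V=\min\{(d_1T)^{1/3}V^{2/3},\sqrt{TV}\},&\mathcal M&=P.\end{aligned}$$

In both modes $P\le\mathcal M$. Put

$$\mathcal B=\mathcal V+\bar d\,\big(T^{1/3}+T^{1-\kappa_p}H^{\kappa_p}\big)+\mathbf 1\{b<m\}H_{1,T}.$$

**Lemma C.5.** *There is $\Lambda_1=\tilde O(1)$, independent of $c\le1/(2L\Lambda^3)$, such that $\mathbb E\mathcal E\le\Lambda_1(\mathcal B+\mathbb E\mathcal M)$.*

*Proof.* Let $\mathcal F_{j-1}$ contain all randomness before block $j$. It determines the anchors and forecasts of block $j$. Define

$$\Gamma_{i,j}=\mathbb E_{u_j}\big[\nabla F_{(j)}(q_i)-\nabla F_{(j)}(q_{i-1})\big],\qquad\bar Z_{i,j}=\mathbb E[Z_{i,j}\mid\mathcal F_{j-1}].$$

Both have norm at most $\Lambda w_i$. The sum $\sum_i\Gamma_{i,j}$ telescopes to within $2Lw_I\le L/T$ of $\nabla F_{(j)}(X_j)$. There are $O(\log T)$ levels, so it suffices to bound $\mathbb E\sum_j\|\hat Z_{i,j}-\Gamma_{i,j}\|^2$ for one level. We drop the index $i$.

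*Bias.* Let $\omega_j$ be the maximum of $\|y_s^*-y_{t_j}^*\|_\infty$ over the rounds $s$ of block $j$. Then $\sum_j\omega_j\le\mathbf 1\{b<m\}H_{1,T}$. Given $\mathcal F_{j-1}$ and $u_j$, the probes and pilots are fixed and the samples of the block are fresh. Lemma C.1 and (4) give

$$\|\bar Z_j-\Gamma_j\|^2\lesssim\min\big\{w^2,\ \mathbb E[\varepsilon_j^{2p}\mid\mathcal F_{j-1}]+\omega_j+T^{-2}\big\}.$$

The position $s_j$ is $\mathcal F_{j-1}$-measurable, and $\varepsilon_j\le2R$. Lemmas C.3 and C.4 therefore yield

$$\mathbb E\sum_j\|\bar Z_j-\Gamma_j\|^2\lesssim\mathcal B+\mathbb E\sum_j\min\{w^2,\bar d\,s_j^{-p}\}.$$

An anchor is reset only after the iterate has travelled more than its radius. So the level has at most $1+2P/w$ phases. We bound the last sum in three cases.

- In the basic mode it is $\lesssim\min\{Tw^2,1+P/w\}\le1+T^{1/3}P^{2/3}$.
- In the smoothed mode with $p\ge2$, each phase contributes at most $\sum_{s\ge1}\min\{w^2,s^{-2}\}\le3w$. The total is $\lesssim1+P$.
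- In the long-memory case it is at most $\bar d\sum_j1/j\lesssim\bar d$.

In every case,

$$\mathbb E\sum_j\|\bar Z_j-\Gamma_j\|^2\lesssim\mathcal B+\mathbb E\mathcal M.\tag{6}$$

*Forecasting.* Fix $\nu>0$ and split the blocks greedily into deterministic intervals. A new interval starts when $F_{(j)}$ differs from the first function of the current interval by more than $w\nu$ in supremum norm. There are at most $1+V/(w\nu)$ intervals.

Define $\Gamma_j^\circ$ like $\Gamma_j$, with $F_{(j)}$ replaced by the first function of its interval. Lemma B.1(a) gives $\|\Gamma_j^\circ-\Gamma_j\|^2\le C\nu$. In the smoothed mode, Lemma B.1(b) also gives the bound $Cd_1\nu^2$.

The sequence $\Gamma_j^\circ$ lies in the ball of radius $\Lambda w$. It is constant on each of at most $1+V/(w\nu)+2P/w$ intervals. Summing Lemma B.2 over these intervals gives, on every sample path,

$$\sum_j\big(\|\hat Z_j-Z_j\|^2-\|\Gamma_j^\circ-Z_j\|^2\big)\lesssim1+V/\nu+P .$$

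Each summand is affine in $Z_j$, and both $\hat Z_j$ and $\Gamma_j^\circ$ are $\mathcal F_{j-1}$-measurable. In expectation we may thus replace $Z_j$ by $\bar Z_j$. The triangle inequality then gives

$$\mathbb E\sum_j\|\hat Z_j-\Gamma_j\|^2\lesssim1+\frac V\nu+\mathbb EP+\mathbb E\sum_j\|\Gamma_j^\circ-\Gamma_j\|^2+\mathbb E\sum_j\|\bar Z_j-\Gamma_j\|^2 .$$

Choose $\nu=(V/T)^{1/2}$. In the smoothed mode we may also choose $\nu=(V/(d_1T))^{1/3}$. Together with (6), this proves the lemma. ∎

### C.4 Proof of Theorem 2.3

*Descent.* The projection step satisfies $\langle\mathbf d_j,r_j\rangle\ge\|r_j\|^2$. With $L$-smoothness and $\alpha_j\le1/(2L)$, this gives

$$F_{(j)}(X_{j+1})\le F_{(j)}(X_j)-\tfrac12\alpha_j\|r_j\|^2+\alpha_j\|\mathbf d_j-\nabla F_{(j)}(X_j)\|^2 .$$

Let $\bar\alpha=c(S_N/T)^\vartheta$, which bounds every $\alpha_j$. Summing over $j$,

$$\tfrac12\sum_j\alpha_j\|r_j\|^2\le2M+V_T+\bar\alpha\,\mathcal E .$$

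Since $S_{j-1}\ge S_j/2$, comparison with an integral gives

$$\sum_j\alpha_j\|r_j\|^2\ge\tfrac c4T^{-\vartheta}\big(S_N^{1+\vartheta}-S_0^{1+\vartheta}\big).$$

Combining the two inequalities yields

$$S_N\le C_2\Big(S_0+(T^\vartheta V/c)^{1/(1+\vartheta)}+\mathcal E\Big).\tag{7}$$

*Absorbing the movement.* Cauchy–Schwarz gives $P\le\bar\alpha\sqrt{TS_N}$. In both modes this implies $\mathcal M\le c^{2/3}S_N$. Fix

$$c=\min\big\{(2L\Lambda^3)^{-1},\ (2C_2\Lambda_1)^{-3/2}\big\}.$$

Since $V\le CT$, we have $V\le CT^{1/3}V^{2/3}\le C\sqrt{TV}$. So $V$ and the middle term of (7) are both $\lesssim\mathcal V$. Take expectations in (7), insert Lemma C.5, and move $\frac12\mathbb ES_N$ to the left. We obtain $\mathbb ES_N\lesssim\mathcal B$, and then $\mathbb E\mathcal E\lesssim\mathcal B$.

*From blocks to rounds.* Let $t$ be a round in which $X_{j+1}$ is played. The vector $r_j-\mathbf d_j$ is normal to $\mathcal X$ at $X_{j+1}$. Hence $X_{j+1}=\Pi_{\mathcal X}[X_{j+1}+\gamma_t(r_j-\mathbf d_j)]$. By nonexpansiveness, the projected gradient in round $t$ has norm at most

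$$\|\nabla F_t(X_{j+1})+r_j-\mathbf d_j\|\le2\|r_j\|+\|\mathbf d_j-\nabla F_{(j)}(X_j)\|+C\|F_t-F_{(j)}\|_\infty^{1/2}.$$

The last term comes from Lemma B.1(a). The first block contributes at most $mL^2$. Squaring and summing gives

$$\text{BL-Reg}_T\le Cm\,\big(1+\mathbb ES_N+\mathbb E\mathcal E+V_T\big)\lesssim\mathcal B .$$

Since $H_{1,T}\le\sqrt{TH}$ and $H\le4R^2T$, this proves both regret bounds.

*Cost.* Each block calls Algorithm 1 $O(\log T)$ times. In the smoothed mode the pilots are recomputed on windows of length $O(T^{2/(3p)})$. In the basic mode the probes are constant within a phase. For each $n$, windows start every $n$ blocks and last fewer than $2n$ blocks. So two running recursions per probe and per $n$ suffice. ∎

## Appendix D. Proof of Regret Bounds with Zeroth-Order Oracles

*Proof of Theorem 3.1.* Each coordinate of an oracle call is a mixed directional derivative of one sample, of order at most $p+1$. Normalize the directions. Replace the derivative by the iterated forward difference with spacing $T^{-3}/((p+1)\sqrt{d_1+d_2})$. This uses at most $2^{p+1}$ values per coordinate.

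The difference quotient is an average of the same derivative over nearby points, all inside the domain of Assumption 2.2. That derivative is Lipschitz. So the error of the call is at most $CT^{-3}$ times the product of the norms of its directions.

Now repeat the induction of Lemma C.2. In each linear recursion, these errors enlarge norms by a factor of at most $(1+CT^{-3})^K\le C$, and they accumulate additively. Hence the computed $\hat h$ is within $\tilde O(T^{-3})\le C/T$ of its exact value at the same input. By nonexpansiveness, the same holds for each computed pilot.

Since $w_i\ge1/(4T)$, inequality (4) remains true after enlarging $\Lambda$. For large $C_1$, the candidate errors $\theta_n/2$ in Lemma C.3 grow to at most $\theta_n$. The selection argument needs no more than this. The extra bias $C/T$ is already allowed in Lemma C.1. The rest of Appendix C is unchanged. ∎

## Appendix E. Proof of the Lower Bounds

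**Proof Roadmap.** We draw the instance at random and bound the average regret. Parts (a), (c) and (d) hide a sign, and part (b) hides many directions. Notation in this appendix is local.

All instances have $\mu=1$, $R=2$, $M=4$ and a constant $\ell$ depending only on $p$. They satisfy $\|x-\nabla F_t(x)\|\le1$ on $\mathcal X$. So $x-\gamma_t\nabla F_t(x)$ lies in the unit ball, and the regret equals $\sum_t\mathbb E\|\nabla F_t(x_t)\|^2$.

**Lemma E.1.** *Let $s$ be a uniform sign, and suppose the laws of the data given $s=\pm1$ are within total variation $1/2$. Let $\Phi_\pm\ge0$ satisfy $\Phi_++\Phi_-\ge2\Delta$ everywhere. Then every randomized decision $x$ based on the data has $\mathbb E\Phi_s(x)\ge\Delta/2$.*

*Proof.* Integrate $\frac12(\Phi_++\Phi_-)$ against the minimum of the two laws, which has mass at least $1/2$. ∎

Let $\pi_s$ be the $\mathrm{Binomial}(k,1/2)$ law conditioned on $(-1)^Z=s$. For smooth $\Psi$, the formula for the $k$th finite difference gives

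$$\mathbb E_{\pi_+}\Psi(Z)-\mathbb E_{\pi_-}\Psi(Z)=(-1)^k\,2^{1-k}\int_{[0,1]^k}\Psi^{(k)}(z_1+\dots+z_k)\,dz.\tag{8}$$

Also, for $0\le a\le\epsilon$, the inequality $|x|\ge\epsilon|\sin(x/\epsilon)|$ gives

$$\tfrac12\sum_{s=\pm1}\big(x-sa\cos(x/\epsilon)\big)^2\ge a^2.\tag{9}$$

### E.1 Proof of Theorem 4.1(a)

Split time into periods of length $n=\lceil(T/V)^{2/3}\rceil$, each with an independent uniform sign $s$. Let $\epsilon=1/(4\sqrt{nb})$. Take $g_t=y^2/2$ and $f_t(x,y;\xi)=x^2/2-\xi x$, where $\xi\in\{\pm1\}$ has mean $s\epsilon$. Then $V_T\le4\epsilon T/n\le V$.

The two laws of one period's data have KL divergence at most $3nb\epsilon^2=3/16$. By Pinsker's inequality, Lemma E.1 applies with $\Delta=\epsilon^2$. The regret is at least $T/(32nb)$. ∎

### E.2 Proof of Theorem 4.1(b)

Let $n=\lceil\sqrt{T/V}\rceil$, $k=2nb$ and $Q=66k^23^{nb}$. Choose unit vectors $u_{il}$, for $i\in[k]$ and $l\in[Q]$, whose pairwise inner products are at most $1/(66k^2)$ in absolute value. Random sign vectors achieve this in dimension $O(k^4\log(kQ))=O(k^5)$.

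By Gershgorin's theorem, any $33k^2$ of these vectors have a Gram matrix of norm at most $2$. Hence, for every $x$,

$$\#\{(i,l):|\langle u_{il},x\rangle|>\|x\|/(4k)\}<33k^2.\tag{10}$$

*The instance.* Let $\psi$ be the odd function with $\psi'(z)=\min\{1/k,(2/k-|z|)_+\}$, and let $\chi(z)=\psi(z)-z/k$. Then $|\psi|\le2/k^2$ and $|\chi'|\le1/k$. Moreover, $\chi'$ is $1$-Lipschitz and $\chi$ vanishes on $[-1/k,1/k]$.

In each period of length $n$, draw independent uniform indices $l_1,\dots,l_k\in[Q]$, and put $u_i^*=u_{il_i}$. Take $g_t=y^2/2$ and the outer samples

$$\tfrac12\|x\|^2-\tfrac12\langle u_\iota^*,x\rangle-\sum_{i,l}\xi_{il}\,\chi(\langle u_{il},x\rangle).$$

Here $\iota$ is uniform on $[k]$, and the $\xi_{il}$ are independent signs with mean $\frac12\mathbf 1\{l=l_i\}$.

By (10), fewer than $33k^2$ terms of the sum are nonzero near any point of $\mathcal X^+$. The Gram bound then shows that the gradient of the sum has norm at most $\sqrt{66}$ and is $2$-Lipschitz. So Assumption 2.2 holds. The mean function is

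$$F(x)=\tfrac12\|x\|^2-\tfrac12\sum_i\psi(\langle u_i^*,x\rangle),$$

and $V_T\le(T/n)(2/k)\le V$.

*The regret.* Reveal $(\xi,\iota,l_\iota)$ with each sample. Fix a round $t$ and an index $i$. With probability at least $1-nb/k=1/2$, no earlier sample of the period has $\iota=i$.

In that case the posterior of $l_i$ is proportional to $\prod(1+\xi_{il}/2)$, a product over at most $nb$ samples. Each value therefore has posterior probability at most $3^{nb}/Q$. By (10), we have $|\langle u_i^*,x_t\rangle|\le1/(4k)$ with conditional probability at least $1/2$. When this happens,

$$|\langle u_i^*,\nabla F(x_t)\rangle|\ge\frac1{2k}-\frac1{4k}-\frac1{132k^2}\ge\frac1{5k}.$$

Using the Gram bound once more,

$$\mathbb E\|\nabla F(x_t)\|^2\ge\tfrac12\sum_i\mathbb E\langle u_i^*,\nabla F(x_t)\rangle^2\ge\frac1{200k}.$$

The regret is at least $T/(400nb)$. ∎

### E.3 Proof of Theorem 4.1(c) and of the Tracking Bound

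Fix integers $n\ge1$ and $1\le\tau\le T$. Let $k=\lceil\log_2(2T+6)\rceil$ and $\epsilon=1/(3k\sqrt{nb})$.

*The inner path.* Draw one uniform sign $s$, and then independent *knots* from $\pi_s$. The path $\theta_t\in\mathbb R^3$ starts at $\epsilon$ times the first three knots. In each period of $n$ rounds, one coordinate, chosen cyclically, moves linearly to $\epsilon$ times a new knot. The path is frozen after round $\tau$. At all times, at least two coordinates of $\theta_t/\epsilon$ are integers $z$ with $(-1)^z=s$.

Let $g_t(x,y;\zeta)=\frac12\|y-\zeta\|^2$, where $\zeta\in\{\pm1\}^3$ has independent coordinates and mean $\theta_t$. Then $y_t^*=\theta_t$ and

$$H_{2,T}\le\tau(k\epsilon/n)^2\le\tau/n^3 .$$

*The outer function.* With $c_i=\cos(\pi y_i/\epsilon)$, take the fixed, noiseless function

$$f(x,y)=\frac{x^2}2-\epsilon^{p+1}\sin(x/\epsilon)\,\frac{c_1+c_2+c_3-c_1c_2c_3}2 .$$

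Its derivatives of orders $1,\dots,p+1$ are bounded on $\mathcal X^+\times\mathbb R^3$ by a constant depending only on $p$. The last factor is a majority vote: it equals $s$ whenever two of the $c_i$ equal $s$. Therefore $F_t(x)=x^2/2-s\epsilon^{p+1}\sin(x/\epsilon)$ for all $t$, and $V_T=0$.

*The sign is hidden.* Fix all knots but one, and treat that knot as a real parameter $z\in[0,k]$. It affects one coordinate during at most four periods, hence at most $4nb$ observed signs $\zeta_l$. Their means $\eta_l\in[0,1/3]$ are affine in $z$, with slopes $\lambda_l\in[0,\epsilon]$.

Let $P_z$ be the probability mass function of the data. Then

$$\partial_z^kP_z=k!\,P_z\sum_{|\mathcal S|=k}\ \prod_{l\in\mathcal S}\frac{\lambda_l\zeta_l}{1+\eta_l\zeta_l}.$$

Under $P_z$ the fractions are independent and centered, with variance at most $2\epsilon^2$. So the products for different sets $\mathcal S$ are orthogonal, and

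$$\|\partial_z^kP_z\|_1\le k!\binom{4nb}k^{1/2}(2\epsilon^2)^{k/2}\le(8nbk\epsilon^2)^{k/2}\le1 .$$

By (8), changing the law of this knot from $\pi_+$ to $\pi_-$ moves the law of the data by at most $2^{-k}$ in total variation. There are at most $T+3$ knots. Changing them one at a time shows that the laws under $s=\pm1$ are within $1/2$.

*The regret.* By Lemma E.1 and (9), the first $\tau$ rounds cost at least

$$\tfrac12\tau\epsilon^{2p}=\tfrac12\tau(9k^2nb)^{-p}.$$

For $p\le3$, take $\tau=T$ and $n=\lceil(T/H)^{1/3}\rceil$. For $p>3$, take $\tau=\lfloor H\rfloor$ and $n=1$. This proves (c).

*Tracking.* Use $\tau=T$ and $n=\lceil(T/H)^{1/3}\rceil$, for any $p$. Let $\Theta_s$ be the set of possible positions of the path under the sign $s$. Given a point of $\Theta_+$ and a point of $\Theta_-$, some coordinate is an even multiple of $\epsilon$ in the first and an odd multiple in the second. So the two sets are at distance at least $\epsilon$. Lemma E.1 with $\Phi_s=\operatorname{dist}(\cdot,\Theta_s)^2$ gives a cumulative squared error of at least $T\epsilon^2/8$. ∎

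### E.4 Proof of Theorem 4.1(d)

Let $k=b+1$, $\epsilon=(H/T)^{1/4}$ and $\psi(x)=\epsilon^2\sin(x/\epsilon)$. Draw one uniform sign $s$, and then independent $Z_t\sim\pi_s$. With $\zeta\sim\mathrm{Bernoulli}(Z_t/k)$, take

$$g_t(x,y;\zeta)=\frac12\sum_{i=0}^k\Big(1+\frac ik+\zeta\Big)y_i^2-\frac{\psi(x)}{\sqrt{k+1}}\sum_{i=0}^ky_i .$$

Since $|\psi|,|\psi'|,|\psi''|\le1$, these samples satisfy the assumptions for every $p$.

Let $\mathsf C$ be the Cauchy matrix with entries $\mathsf C_{zi}=(1+i/k+z/k)^{-1}$, for $0\le z,i\le k$. The inner solution has coordinates $\psi(x)\mathsf C_{Z_ti}/\sqrt{k+1}$. Hence $H_{2,T}\le T\epsilon^4=H$.

The explicit inverse of a Cauchy matrix gives

$$|(\mathsf C^{-1})_{iz}|\le\frac{3^{2k+2}}{\prod_{l\ne z}\frac{|z-l|}k\ \prod_{l\ne i}\frac{|i-l|}k}\le3^{2k+2}(2e)^{2k},$$

because $z!(k-z)!\ge k!/2^k\ge(k/2e)^k$. So the solution $v$ of $(\mathsf Cv)_z=(-1)^z$ has $\|v\|\le e^{O(b)}$.

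Take the fixed, noiseless outer function $f(x,y)=x^2/2-\langle v,y\rangle/\|v\|$. For all $t$,

$$F_t(x)=x^2/2-s\rho\,\psi(x),\qquad\rho=\frac1{\sqrt{k+1}\,\|v\|}\in[e^{-O(b)},1].$$

In particular, $V_T=0$.

The probability of any outcome of the $b$ inner samples of round $t$ is a polynomial in $Z_t$ of degree less than $k$. By (8), the data have exactly the same law under both signs. Lemma E.1 and (9) give regret at least $T\rho^2\epsilon^2/2=e^{-O(b)}\sqrt{TH}$. ∎
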